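# Choice Set Optimization in Near-Linear Time Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offering extra alternatives to a group can bring its members' choices together or drive them apart. Tomlinson and Benson (2020) showed how to select among $m$ such alternatives, to within additive error $\varepsilon$, when a fixed number $n$ of individuals choose among $k$ base items according to multinomial logit models. Their running time grows like $(m+k)(km/\varepsilon)^n$ and also depends on the size of the utilities. We obtain the same guarantee deterministically in time $\tilde O(m+k+\varepsilon^{-n})$, for arbitrary utilities. The algorithm approximates every achievable profile of choice probabilities, a task for which the term $\varepsilon^{-n}$ is unavoidable. For maximizing agreement, a second algorithm lowers the exponent of $1/\varepsilon$ to $n-1$ while remaining polynomial in $m$. Any smaller exponent would give a polynomial improvement in the target dependence of pseudopolynomial algorithms for Subset Sum.

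## 1 The cost of optimizing a choice set

A new option can attract some members of a group much more than others, and so change how much they disagree about the options they already had. Tomlinson and Benson (2020) turned this observation into two optimization problems. There are $n$ individuals, $k$ base items, and $m$ alternatives that may be added. AGREEMENT asks for the alternatives that make the individuals' choice probabilities on the base items as similar as possible, and DISAGREEMENT asks for the opposite.

Under the multinomial logit (MNL) model, they proved both problems NP-hard already for $n=2$. Their main algorithmic result (Theorem 6 in the arXiv version) is an $\varepsilon$-additive approximation. For fixed $n$, it takes time $O((m+k)(km\log s_{\max}/\varepsilon)^n)$, where $s_{\max}$ is the largest total exponentiated utility of the alternatives once utilities are shifted to be positive. Their dynamic program loses a little accuracy with each alternative, so each of its $n$ axes needs a resolution proportional to $m/\varepsilon$.

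We show that the input size and the accuracy can be paid for separately, and we identify the limit on the exponent of $1/\varepsilon$ relative to Subset Sum. All three algorithms below are deterministic.

| Result | Problems | Time for fixed $n\ge2$ |
|---|---|---|
| Tomlinson and Benson (2020) | both | $O((m+k)\,k^nm^n(\log s_{\max})^n\,\varepsilon^{-n})$ |
| **Theorem 3 (main result)** | both | $\tilde O(m+k+\varepsilon^{-n})$ |
| Theorem 4 | AGREEMENT | $\tilde O(k+m^n\varepsilon^{-(n-1)})$ |

We first establish two limits. Any list of solutions that represents all achievable choice probabilities can need $\Omega(\varepsilon^{-n})$ entries. Moreover, an algorithm for AGREEMENT with exponent below $n-1$ would solve Subset Sum with $N$ numbers and target $T$ in time $N^{O(1)}T^c$ for some $c<1$.

We then give the algorithms. The first views each alternative as a vector with one coordinate per individual and groups these vectors by direction. Sums of vectors in a narrow cone stay in that cone, so they can be approximated at a cost proportional to its volume. The total volume does not grow as the cones are subdivided. The second algorithm finds a direction along which disagreement essentially cannot increase, and avoids discretizing that direction.

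### 1.1 Related work

We know of no earlier improvement to the bound of Tomlinson and Benson. Approximation schemes exist for the related assortment problem under a fixed number of MNL segments (Mittal and Schulz, 2013; Désir et al., 2022), where the objective is revenue.

The closest technical work concerns sums of scalars. Chen, Lian, Mao, and Zhang (2024, 2025) gave near-linear weak approximation schemes for Subset Sum, and Chan (2026) derandomized the near-linear exact algorithm. Our scalar subroutine, Lemma 4, follows the sparse-or-dense strategy of the former and uses the halvers of the latter. We claim no novelty for its running time, and prove it because we need a stored subset for every target at once.

Our contribution at that level is the extension to every fixed dimension (Theorem 2), for which we know of no previous near-linear bound. Grouping by direction is a geometric relative of the grouping by value of Koiliaris and Xu (2019). Exact versions of the vector problem were recently studied by Chen, Hu, Mao, and Zhang (2026) and Chen, Mao, and Zhang (2026).

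Abboud et al. (2022) showed that the Strong Exponential Time Hypothesis excludes $N^{O(1)}T^c$ time for Subset Sum when $c<1$. Refutations of the Exponential Time Hypothesis have since been announced (see MIT Hardness Group et al., 2026). We therefore state our result as a reduction and assume neither hypothesis. We are not aware of any Subset Sum algorithm with that running time.

## 2 Background and preliminaries

Let $A=\{1,\dots,n\}$ be the individuals, $C$ the $k$ base items, and $\overline C$ the $m$ alternatives. Throughout, $n\ge2$ and accuracy parameters lie in $(0,1]$.

**Multinomial logit (MNL).** Individual $a$ selects an offered item $x$ with probability proportional to $e^{u_a(x)}$. For $x\in C$ and $z\in\overline C$, put
$$\pi_{ax}=\frac{e^{u_a(x)}}{\sum_{y\in C}e^{u_a(y)}},\qquad w_a(z)=\frac{e^{u_a(z)}}{\sum_{y\in C}e^{u_a(y)}}.$$
We call the $w_a(z)$ *weights* and write $w(Z)=\sum_{z\in Z}w(z)\in\mathbb R^n$. Then
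$$\Pr(a\gets x\mid C\cup Z)=\pi_{ax}\,q_a(Z),\qquad q_a(Z)=\frac1{1+w_a(Z)}.$$
The *profile* $q(Z)\in(0,1]^n$ thus determines all choice probabilities on $C$.

**Running times.** As in the analysis of Tomlinson and Benson, elementary numerical operations, including rounding and logarithms, take constant time. The notation $\tilde O$ hides factors depending only on $n$ and polylogarithmic factors in the parameters at hand. In Theorems 3 and 4, the hidden factor is $f(n)\log^{O(n)}(2mk/\varepsilon)$ for some function $f$. It does not depend on the utilities.

**Families of subsets.** We store each subset as a record containing its exact weight vector. A record is the empty set, a singleton, a disjoint union of two earlier records, or the complement of an earlier record within a stored list. Creating one takes constant time for fixed $n$. Complements will never be nested, so any one subset can be listed in time linear in $m$ plus the number of records.

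We combine families by the following consequence of sparse convolution, proved in Appendix B. Floors of vectors are taken coordinatewise.

**Lemma 1.** *Let $\mathcal P_1,\mathcal P_2$ be nonempty families of subsets of two disjoint ground sets. Let $y$ be an additive set function whose values on their members are given and lie in $[0,V]^d$, with $d\le n$. Put*
$$S=\{\lfloor y(P_1)\rfloor+\lfloor y(P_2)\rfloor : P_1\in\mathcal P_1,\ P_2\in\mathcal P_2\}.$$
*In deterministic time $\tilde O(|\mathcal P_1|+|\mathcal P_2|+|S|)$, we can compute one union $P_1\cup P_2$ realizing each element of $S$. Every union of a member of $\mathcal P_1$ with a member of $\mathcal P_2$ differs from some computed union by less than $2$ in each coordinate of $y$.*

## 3 Choice set optimization problems

**Agreement and disagreement.** The disagreement caused by $Z\subseteq\overline C$ is $D(Z)=\Phi(q(Z))$, where
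$$\Phi(q)=\sum_{a<b}\sum_{x\in C}|\pi_{ax}q_a-\pi_{bx}q_b|.$$
AGREEMENT minimizes $D$ and DISAGREEMENT maximizes it. An *$\varepsilon$-additive approximation* returns a set whose value is within $\varepsilon$ of the optimum.

**Profile nets.** A family $\mathcal L$ of subsets of $\overline C$ is a *$\gamma$-net* if every $Z\subseteq\overline C$ has some $Z'\in\mathcal L$ with $\|q(Z')-q(Z)\|_1\le\gamma$. The next lemma shows that a net suffices for both problems, and that extreme utilities can be ignored.

**Lemma 2.**

*(a) The function $\Phi$ is a seminorm on $\mathbb R^n$, and $\max_{a,b}|q_a-q_b|\le\Phi(q)\le n\|q\|_1$.*

*(b) After $\tilde O(k)$ preprocessing, $\Phi$ can be evaluated at any positive vector in time $\tilde O(1)$.*

*(c) Moving every weight to the nearest point of $[\gamma/m,1/\gamma]$ changes each $q_a(Z)$ by at most $\gamma$.*

We call the operation in (c) *clamping at $\gamma$*.

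*Proof.* (a) A sum of absolute values of linear forms is a seminorm. Since $\sum_x\pi_{ax}=1$, the contribution of the pair $a,b$ lies between $|q_a-q_b|$ and $|q_a|+|q_b|$.

(b) For each pair $a,b$, sort $C$ by $\pi_{ax}/\pi_{bx}$ and store prefix sums of $\pi_{ax}$ and $\pi_{bx}$. A binary search for $q_b/q_a$ separates the positive terms from the negative ones, and the prefix sums give both totals.

(c) If $Z$ contains an alternative with $w_a(z)>1/\gamma$, then $q_a(Z)\in(0,\gamma]$ both before and after clamping. Otherwise $w_a(Z)$ changes by at most $\gamma$, and $t\mapsto1/(1+t)$ is $1$-Lipschitz for $t\ge0$. ∎

## 4 Hardness results

We begin with the limits that our algorithms will meet. The first is unconditional.

### 4.1 Profile nets

**Proposition 1.** *For $\gamma\le1/24$, there is an instance with $m=O(n\log(1/\gamma))$ in which every $\gamma$-net has at least $(24\gamma)^{-n}$ members.*

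*Proof.* Choose an integer $h$ with $12\gamma\le2^{-h}<24\gamma$. For each individual, create $h$ alternatives with weights $2^{-1},\dots,2^{-h}$ for that individual and weight $0$ for everyone else. Two distinct subsets have weight vectors in $[0,1]^n$ that differ by at least $2^{-h}$ in some coordinate. Their profiles therefore differ by at least $2^{-h}/4\ge3\gamma$.

After replacing the zeros by sufficiently small positive weights, these distances still exceed $2\gamma$. A net must then contain all $2^{hn}$ subsets. ∎

### 4.2 AGREEMENT

In Vector Subset Sum, we are given $N$ vectors in $\mathbb Z_{\ge0}^d$ and a target $\tau\in\{0,\dots,W\}^d$, and must decide whether some subset sums to $\tau$. We encode each coordinate by an individual and add one more individual as a reference.

**Lemma 3.** *Vector Subset Sum reduces in polynomial time to a $1/(30W)$-additive approximation of AGREEMENT with $n=d+1$, $k=3$, and $m\le N+d+1$.*

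*Proof.* Delete every vector exceeding $\tau$ in some coordinate. For each coordinate with $\tau_a=0$, add the $a$th unit vector and set $\tau_a=1$. This preserves the answer.

Set $\pi_a=(\frac12,\frac16,\frac13)$ for $a\le d$ and $\pi_n=(\frac12,\frac13,\frac16)$. Each vector $v$ becomes an alternative with weights $(v_1/\tau_1,\dots,v_d/\tau_d,0)$. One further alternative $z_0$ has weights $(0,\dots,0,1)$. We remove the zero weights at the end.

A pair $a<b\le d$ contributes $|q_a-q_b|$ to $D$. A pair $a,n$ contributes
$$\frac{|q_a-q_n|}2+\Big|\frac{q_n}3-\frac{q_a}6\Big|+\Big|\frac{q_a}3-\frac{q_n}6\Big|\ \ge\ \frac{|q_a-q_n|}2+\frac{q_a+q_n}6\ \ge\ \frac{q_n}3+\frac{|q_a-q_n|}3,$$
with equality when $q_a=q_n$.

Call $Z$ *good* if it consists of $z_0$ and vectors summing to $\tau$. A good set has $q_a=1/2$ for all $a$, so $D(Z)=d/6$. A set without $z_0$ has $q_n=1$, so $D(Z)\ge d/3$. Any other set has $q_n=1/2$ and, in some coordinate $a$, an integer sum $j\ne\tau_a$. In that case
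$$|q_a-q_n|=\frac{|\tau_a-j|}{2(\tau_a+j)}\ge\frac1{2(2\tau_a+1)}\ge\frac1{6W}.$$
Hence every set that is not good has $D(Z)\ge d/6+1/(18W)$.

Replace each zero weight by $1/(100Wn^2m)$, and take the logarithms of the $\pi_{ax}$ and the weights as utilities. By Lemma 2(a), each value of $D$ moves by at most $1/(100W)$. Since $\frac1{18}-\frac2{100}>\frac1{30}$, the approximation must return a good set whenever one exists. ∎

**Theorem 1.** *Fix $n\ge2$ and $0<c<1$. Suppose AGREEMENT with $n$ individuals and three base items has an $\varepsilon$-additive approximation running in time $m^{O(1)}\varepsilon^{-c(n-1)}$. Then Subset Sum with $N$ numbers and target $T$ can be solved in time $N^{O(1)}T^c$.*

*Proof.* We use the standard splitting of numbers into digits (see Abboud et al., 2014). Let $d=n-1$ and $B=\lceil(T+1)^{1/d}\rceil$. Discard numbers larger than $T$ and write the rest as vectors of $d$ digits in base $B$. Let $T_1,\dots,T_d$ be the digits of $T$, least significant first.

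A subset sums to $T$ exactly when its digit sums have the form $\tau_a=T_a+Bc_a-c_{a-1}$, with carries $c_0=c_d=0$ and $c_1,\dots,c_{d-1}\in\{0,\dots,N\}$. Apply Lemma 3 with $W=(N+1)B$ to each of the at most $(N+1)^{d-1}$ nonnegative targets of this form. The total time is $N^{O(1)}B^{cd}=N^{O(1)}T^c$. ∎

Vector Subset Sum with unary input is W[1]-hard when parameterized by $d$ (Ganian et al., 2021). Lemma 3 therefore also shows that the exponent must depend on $n$.

**Corollary 1.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, AGREEMENT has no $\varepsilon$-additive approximation running in time $f(n)(m/\varepsilon)^{O(1)}$ with $f$ computable and an exponent independent of $n$, even for $k=3$.*

## 5 Approximation algorithms

We first approximate the subset sums of arbitrary positive vectors. We then convert the result into a profile net, and finally lower the exponent for AGREEMENT.

### 5.1 Covering the subset sums of vectors

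Let each $z$ in a set $Y$ have a vector $w(z)\in\mathbb R_{>0}^n$. The *norm* $r(Z)=\|w(Z)\|_1$ is additive over disjoint sets. The *spread* is $\Lambda=\max_zr(z)/\min_zr(z)$, and it will enter running times only through $\log\Lambda$.

**Definition 1.** A *$\delta$-cover* of $Y$ is a family of subsets of $Y$ in which every $Z\subseteq Y$ has a representative $Z'$ with $\|w(Z')-w(Z)\|_1\le\delta\,r(Z)$.

Every cover contains $\emptyset$. The *direction* of a nonempty set $Z$ is $(w_1(Z),\dots,w_{n-1}(Z))/r(Z)\in[0,1]^{n-1}$. It is a convex combination of the directions of the elements of $Z$. Thus, if those elements have directions in a cube, so does $Z$.

Algorithm 1 works upward through the dyadic subdivision of $[0,1]^{n-1}$. In the smallest cubes all vectors are almost parallel, and only their norms matter. Larger cubes are more expensive to process, but there are proportionally fewer of them.

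> **Algorithm 1.** A $\delta$-cover of $m$ positive vectors.
>
> 1. Divide the vectors into $J\le2+\log_2\Lambda$ classes, each with norms in an interval $[\rho,2\rho)$.
> 2. Let $\eta$ be the largest power of $1/2$ in $(0,1]$ with $32n\eta\,(1+J+2^{n-1}\log_2(1/\eta))\le\delta$.
> 3. Assign each vector to one dyadic cube of side $\eta$ containing its direction.
> 4. In each such cube, apply Lemma 4 to each class. Merge the resulting families one at a time using Lemma 5. An empty cube gets the family $\{\emptyset\}$.
> 5. For $\sigma=2\eta,4\eta,\dots,1$ and each dyadic cube of side $\sigma$, merge the families of its $2^{n-1}$ subcubes one at a time using Lemma 5.
> 6. Return the family of the unit cube.

The scalar subroutine is proved in Appendix A.

**Lemma 4.** *Let $Y$ have $N$ elements with norms in $[\rho,2\rho)$. In deterministic time $\tilde O(N+1/\eta)$, we can compute a family of $\tilde O(1/\eta)$ subsets in which every $Z\subseteq Y$ has a representative $Z'$ with $|r(Z')-r(Z)|\le\eta\,r(Z)$.*

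The merging step is where narrow cones save time.

**Lemma 5.** *Let $\eta\le\sigma\le1$, and let $Y_1,Y_2$ be disjoint sets whose elements have directions in one cube of side $\sigma$ in $[0,1]^{n-1}$. From $\delta$-covers $\mathcal P_1,\mathcal P_2$ of these sets, we can compute a $\delta'$-cover of $Y_1\cup Y_2$ with*
$$1+\delta'=(1+\delta)(1+16n\eta).$$
*Its size is $\tilde O(\sigma^{n-1}\eta^{-n})$, and the time is $\tilde O(|\mathcal P_1|+|\mathcal P_2|+\sigma^{n-1}\eta^{-n})$.*

*Proof.* Write the cube as $o+[0,\sigma]^{n-1}$. For each power of two $\rho$ between $\min_zr(z)$ and $2r(Y_1\cup Y_2)$, define the additive function
$$y(Z)=\frac1{\eta\rho}\big(w_1(Z)-o_1r(Z),\ \dots,\ w_{n-1}(Z)-o_{n-1}r(Z),\ r(Z)\big).$$
If $r(Z)\le\rho$, then $y(Z)\in[0,\sigma/\eta]^{n-1}\times[0,1/\eta]$, because the direction of $Z$ lies in the cube. Apply Lemma 1 to the members of $\mathcal P_1$ and $\mathcal P_2$ with norm at most $\rho$. Its set $S$ has at most $(2\sigma/\eta+1)^{n-1}(2/\eta+1)\le3^n\sigma^{n-1}\eta^{-n}$ elements. Output $\emptyset$ and the computed unions for all $O(\log(2m\Lambda))$ values of $\rho$. This gives the size and time bounds.

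Now take $Z\subseteq Y_1\cup Y_2$. Let $P$ be the union of the representatives of $Z\cap Y_1$ and $Z\cap Y_2$. By additivity of $r$,
$$\|w(P)-w(Z)\|_1\le\delta\,r(Z),\qquad r(P)\le(1+\delta)\,r(Z).$$
If $P=\emptyset$, we are done. Otherwise choose $\rho$ with $r(P)\le\rho<2r(P)$. Lemma 1 supplies an output set $Z'$ with $\|y(Z')-y(P)\|_\infty<2$.

The norms of $Z'$ and $P$ differ by less than $2\eta\rho$. Since $0\le o_a\le1$, each of their first $n-1$ weights differs by less than $4\eta\rho$. The last weight is the norm minus the others, so it differs by less than $(4n-2)\eta\rho$. Therefore
$$\|w(Z')-w(P)\|_1\le8n\eta\rho\le16n\eta(1+\delta)\,r(Z),$$
and the triangle inequality finishes the proof. ∎

**Theorem 2.** *Algorithm 1 computes a $\delta$-cover of size $\tilde O(\delta^{-n})$ in deterministic time $\tilde O(m+\delta^{-n})$.*

*Proof.* Consider a nonempty $Z$ and its representative $Z'$ from Lemma 4 within a cube of side $\eta$. Since $\eta<1$, the set $Z'$ is nonempty. The vectors $w(Z)/r(Z)$ and $w(Z')/r(Z')$ differ by at most $\eta$ in each of their first $n-1$ coordinates, and hence by at most $2(n-1)\eta$ in $\ell_1$. It follows that
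$$\|w(Z')-w(Z)\|_1\le|r(Z')-r(Z)|+2(n-1)\eta\,r(Z)\le2n\eta\,r(Z).$$
So the initial families are $2n\eta$-covers. Each passes through at most $H=J+2^{n-1}\log_2(1/\eta)$ merges. By Lemma 5 and the choice of $\eta$, the final error is at most
$$(1+16n\eta)^{H+1}-1\le e^{\delta/2}-1\le\delta.$$

For the running time, note that $1/\eta=\tilde O(1/\delta)$. There are at most $J\eta^{-(n-1)}$ calls to Lemma 4, on disjoint inputs, so together they cost $\tilde O(m+\eta^{-n})$. A cube of side $\sigma$ needs $\tilde O(1)$ merges, each costing $\tilde O(\sigma^{n-1}\eta^{-n})$. There are $\sigma^{-(n-1)}$ such cubes, so each of the $O(\log(1/\eta))$ levels costs $\tilde O(\eta^{-n})$. The size bound is that of Lemma 5 with $\sigma=1$. ∎

### 5.2 AGREEMENT and DISAGREEMENT in near-linear time

A cover controls error relative to the sum of all coordinates, while a net must be accurate for each individual. Rescaling the coordinates closes this gap and gives our main result.

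**Theorem 3.** *For every fixed $n\ge2$, a $\gamma$-net of size $\tilde O(\gamma^{-n})$ can be computed in deterministic time $\tilde O(m+k+\gamma^{-n})$. Consequently, AGREEMENT and DISAGREEMENT under MNL have deterministic $\varepsilon$-additive approximations running in time*
$$\tilde O(m+k+\varepsilon^{-n}).$$

*Proof.* Put $\delta=\gamma/(4n)$. Compute the weights and clamp them at $\delta$. For every vector $g$ whose coordinates are powers of two in $[1,1+m/\delta]$, compute a $\delta$-cover for the rescaled vectors $(w_a(z)/g_a)_{a\in A}$. Let $\mathcal L$ be the union of these covers. There are $\tilde O(1)$ choices of $g$, and every rescaled instance has spread polynomial in $m/\delta$. Theorem 2 gives the size and time bounds.

Given $Z$, choose $g$ with $g_a\le1+w_a(Z)<2g_a$ for all $a$. The rescaled norm of $Z$ is at most $2n$. In the clamped instance, its representative $Z'$ therefore satisfies
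$$\|q(Z')-q(Z)\|_1=\sum_a\frac{|w_a(Z')-w_a(Z)|}{(1+w_a(Z))(1+w_a(Z'))}\le\sum_a\frac{|w_a(Z')-w_a(Z)|}{g_a}\le2n\delta.$$
By Lemma 2(c), undoing the clamping moves each of the two profiles by at most $n\delta$. The total is $4n\delta=\gamma$, so $\mathcal L$ is a $\gamma$-net.

For the optimization problems, take $\gamma=\varepsilon/n$. Let the records also carry their original weight vectors, and evaluate $D$ on all of $\mathcal L$ using Lemma 2(b). By Lemma 2(a), the representative of an optimal set has value within $n\gamma=\varepsilon$ of the optimum. We return the best member of $\mathcal L$. ∎

**Extensions to other objectives.** The net does not depend on $\Phi$. Any function of the profile that is $1$-Lipschitz in $\ell_1$ can be optimized to error $\gamma$ by evaluating it on $\mathcal L$. By Proposition 1, the size of $\mathcal L$ is optimal up to logarithmic factors.

### 5.3 A smaller exponent for AGREEMENT

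To get below exponent $n$, we must avoid building a net. Multiplying all the denominators $1+w_a(Z)$ by a common factor greater than one cannot increase disagreement. We would therefore like to move as far as possible along the ray through the optimal denominators, and keep track of only the $n-1$ transverse coordinates.

Optimizing one coordinate while tabulating the others is familiar from knapsack algorithms (Ibarra and Kim, 1975). The difficulty here is that the ray is unknown. It must be guessed accurately only when the optimum is small, however, and in that case it is close to the diagonal.

Put $\gamma=\varepsilon/(4n^2)$ and clamp at $\gamma$. Let $Z^*$ be optimal for the clamped instance, and define
$$s^*_a=1+w_a(Z^*),\qquad\theta=D(Z^*),\qquad\mu=\min_as_a^*,\qquad\kappa=\min\{1,\max\{\mu\theta,\gamma\}\}.$$

**Lemma 6.** *Without knowing $Z^*$, we can list $\tilde O(1)$ positive vectors such that one of them, $g$, satisfies*
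$$\alpha g_a=(1-\xi_a)s_a^*\quad\text{with}\quad0\le\xi_a\le\frac{\kappa}{2n^2}$$
*for all $a$ and some common $\alpha\in[1,2)$.*

*Proof.* Write $\mu=\alpha2^i$ with $i\ge0$ an integer, and let $\kappa'$ be the power of two in $(\kappa/2,\kappa]$. There are $\tilde O(1)$ possibilities for $(i,\kappa')$. Round each $p_a=s_a^*/\mu\ge1$ down to a power $\tilde p_a$ of $1+\kappa'/(2n^2)$. Then $g=2^i\tilde p$ has the stated property, and it remains to count the possibilities for $\tilde p$.

If $\kappa'\ge1/2$, the bound $p_a\le1+m/\gamma$ leaves $O(n^2\log(m/\gamma))$ choices per coordinate. If $\kappa'\le1/4$, then $\kappa<1/2$, and so $\mu\theta\le\kappa$. Lemma 2(a) gives $1/\mu-1/s_a^*\le\theta$, whence $1-1/p_a\le\kappa$. Thus $p_a\le1+2\kappa\le1+4\kappa'$, which leaves $O(n^2)$ choices per coordinate. ∎

**Theorem 4.** *For every fixed $n\ge2$, AGREEMENT under MNL has a deterministic $\varepsilon$-additive approximation running in time $\tilde O(k+m^n\varepsilon^{-(n-1)})$.*

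*Proof.* For each listed vector $g$, give alternative $z$ the key $h(z)\in\mathbb Z^{n-1}$ defined by
$$h_a(z)=\Big\lfloor\frac m\gamma\Big(\frac{w_a(z)}{g_a}-\frac{w_n(z)}{g_n}\Big)\Big\rfloor.$$
The key of a set is the sum of its elements' keys. Starting from $\emptyset$, process the alternatives in order, considering each stored set both with and without the current alternative. For each key in $[-5m/\gamma,5m/\gamma]^{n-1}$, keep a set with the largest $w_n$. Return the set with the smallest $D$ among all final tables. Each table has $O((m/\gamma)^{n-1})$ entries and is updated $m$ times, which with Lemma 2(b) gives the running time.

For correctness, take $g$ from Lemma 6. It satisfies $g_a\le s_a^*\le4g_a$. Every subset of $Z^*$ thus has key coordinates of magnitude at most $4m/\gamma+m\le5m/\gamma$. By induction over the alternatives, the final table contains a set $Z'$ with $h(Z')=h(Z^*)$ and $w_n(Z')\ge w_n(Z^*)$.

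Let $t=(w_n(Z')-w_n(Z^*))/g_n\ge0$ and $\hat s=s^*+tg$. The floors lower each key coordinate of a set by between $0$ and $m$. Equality of keys therefore gives
$$|1+w_a(Z')-\hat s_a|\le\gamma g_a\le\gamma\hat s_a\quad\text{for all }a.$$
Writing $\hat q_a=1/\hat s_a$, we get $|q_a(Z')-\hat q_a|\le\gamma$. By Lemma 2(a),
$$D(Z')\le\Phi(\hat q)+n^2\gamma.$$

To bound $\Phi(\hat q)$, let $\nu=t/(\alpha+t)\in[0,1)$. Substituting $g_a=(1-\xi_a)s_a^*/\alpha$ gives
$$\hat q_a=\frac{(1-\nu)\,q_a(Z^*)}{1-\nu\xi_a}=(1-\nu)\,q_a(Z^*)+e_a,\qquad0\le e_a\le\frac{2\nu\xi_a}{\mu}\le\frac{\nu\kappa}{n^2\mu}.$$
Since $\Phi$ is a seminorm and $\kappa/\mu\le\theta+\gamma$,
$$\Phi(\hat q)\le(1-\nu)\theta+n\|e\|_1\le(1-\nu)\theta+\nu\kappa/\mu\le\theta+\gamma.$$
Clamping changes the value of each set by at most $n^2\gamma$. The total error in the original instance is at most $\gamma+3n^2\gamma\le\varepsilon$. ∎

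## 6 Discussion

For a fixed number of MNL individuals, the numbers of items and alternatives need only enter the cost of choice set optimization almost linearly. The exponent of $1/\varepsilon$ is exactly $n$ for representing all profiles. For AGREEMENT with polynomial dependence on $m$, it is at most $n-1$, and Theorem 1 shows that lowering it further requires a faster algorithm for Subset Sum.

Our two upper bounds come from different algorithms, and we do not know whether $\tilde O(m+k+\varepsilon^{-(n-1)})$ is possible for AGREEMENT. The results are also asymptotic. The hidden logarithmic factors are large, and we have not tested the algorithms on choice data.

## A The scalar subroutine

We prove Lemma 4. Following Chen, Lian, Mao, and Zhang (2024), we compute sums in a tree until some level becomes too large. If that happens, the sums already found are numerous enough to approximate every target. We replace their use of additive combinatorics by a pigeonhole argument that gives the subsets explicitly.

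Let $W$ be a power of two, chosen at the end. Give $z$ the integer *value* $x(z)=\lfloor Wr(z)/\rho\rfloor\in[W,2W)$, extend $x$ additively, and store it in the records. Set
$$\beta=\lambda^6,\qquad U=2\beta W,\qquad M=\lambda(\beta+1)(U+1+N),$$
where $\lambda\ge2$ is a power of two with $2^\lambda\ge8M$. We can take $\lambda=O(\log(2NW))$.

### A.1 Halving

The following is an output-sensitive form of Chan's halver construction (Chan, 2026, Section 2.2).

**Lemma 7.** *For $X\subseteq Y$, we can compute a family $\mathcal F(X)$ containing one subset for each value attained by at most $\beta$ elements of $X$. We can also compute a partition $X=X_1\cup X_2$ such that every $Z\subseteq X$ has a replacement $\tilde Z\subseteq X$ with*
$$x(\tilde Z)=x(Z),\qquad|\tilde Z\cap X_i|\le\big(\tfrac12+\tfrac1\lambda\big)\max\{|Z|,\beta\}\quad(i=1,2).$$
*The time is $\tilde O(|X|+|\mathcal F(X)|)$.*

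*Proof.* Sort $X$ by value and build a balanced binary tree of intervals, with at most $\lambda$ levels. For each node $I$ and $0\le c\le\beta$, let $S_c(I)$ be the set of values of its $c$-element subsets. Compute these sets from the children using Lemma 1 with $y=x$, keeping one *canonical* subset for each element of each $S_c(I)$. The root gives $\mathcal F(X)$.

If $I$ precedes $I'$ on the same level, every element of $S_c(I)$ is at most every element of $S_c(I')$. Deleting the minimum of each nonempty $S_c(I)$ thus makes these sets disjoint. Their total size on a level is at most $|\mathcal F(X)|+|X|$. This proves the time bound so far. Since $|\mathcal F(X)|\le U+1$, there are at most $M$ canonical subsets.

Next color $X$ with signs $\pm1$, and let $\chi(P)$ be the sum of the signs in $P$. Put $t=\sqrt{2\lambda/\beta}$. For uniform random signs, the sum of $\cosh(t\chi(P))$ over canonical subsets has expectation at most $Me^{\beta t^2/2}$. The method of conditional expectations finds signs meeting this bound, with $O(\beta)$ work per canonical subset. Each canonical subset then satisfies
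$$|\chi(P)|\le\ln(2M)/t+\beta t/2\le\sqrt{2\beta\lambda}.$$
Let $X_1,X_2$ be the color classes.

Given $Z$, consider the maximal nodes containing at most $\beta$ elements of $Z$. They partition $X$. Each level has at most $|Z|/\beta$ nodes containing more than $\beta$ elements of $Z$, so there are at most $1+\lambda|Z|/\beta$ maximal nodes. In each, replace the part of $Z$ by the canonical subset with the same size and value. The resulting set $\tilde Z$ has the size and value of $Z$, and
$$\frac{|\chi(\tilde Z)|}2\le\frac\lambda\beta\sqrt{2\beta\lambda}\,\max\{|Z|,\beta\}\le\frac{\max\{|Z|,\beta\}}\lambda.\qquad∎$$

### A.2 Large levels

Fix a power of two $K\ge2$ such that $T=KW/2\le x(Y)/2$. Then $K\le2N$. Call $Z$ *relevant* if
$$T\le x(Z)\le\min\{2T,\,x(Y)/2\}.$$
A relevant set has at most $K$ elements.

For $L\ge1$, call a family *$L$-spaced* if its values lie in $[0,UL]$ and the integers $\lfloor x(P)/L\rfloor$ are distinct. Such a family has at most $U+1$ members. Put $\Theta=8K+128\beta\lambda^2U$, which is $\tilde O(N+W)$.

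**Lemma 8.** *Suppose we have at most $K/L$ families, each $L$-spaced, on pairwise disjoint parts of $Y$, with total size between $\Theta$ and $\Theta+U+1$. In time $\tilde O(N+W)$, we can compute $O(W)$ subsets whose values approximate that of every relevant set to within $2K$.*

*Proof.* Families with fewer than $8$ members contribute less than $8K$ in total. Group the others into at most $\lambda$ classes by size. For some power of two $f\in[8,U]$, the number $G$ of families with size in $[f,2f)$ satisfies $2fG\ge128\beta\lambda U$. With $R=8U/f$, a power of two in $[8,U]$, this says
$$8\beta\lambda R\le G\le K/L.\tag{1}$$

For each of the at most $\lambda$ scales $\ell=R,2R,\dots,U$, reserve $R$ of these families, using no family twice. Divide $[0,UL]$ into $U/\ell$ intervals of length $\ell L$. A family reserved for scale $\ell$ has at least $f\ell/U=8\ell/R$ values in one interval. Let $P^-$ and $P^+$ attain the smallest and largest of them. Since the family is $L$-spaced,
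$$2\ell L/R\le(8\ell/R-2)L\le x(P^+)-x(P^-)\le\ell L.$$
Call $(P^-,P^+)$ a *switch*. Flipping it replaces $P^-$ by $P^+$. Each switch at scale $\ell$ gains at most $\ell L$, and together they gain at least $2\ell L$. By (1), the elements appearing in switches have total value at most $\lambda R\cdot2UL\le KW/2=T$.

Consider a target $t\in[T,x(Y)/2]$. Start with the union of all the sets $P^-$, whose value is at most $t$. In a fixed order of the elements appearing in no switch, add the longest prefix that keeps the total at most $t$. These elements have total value at least $x(Y)-T\ge t$, so the remaining deficit is less than $2W\le2UL$.

Now take $\ell=U,U/2,\dots,R$ in turn, and flip the longest prefix of the switches at scale $\ell$ that does not overshoot $t$. A deficit of at most $2\ell L$ becomes at most $\ell L$. Indeed, either the next switch would overshoot, or all switches were flipped and the deficit is zero. The final deficit is at most $RL\le K$.

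Do this for the $O(W)$ targets $T,T+K,T+2K,\dots$ up to $\min\{2T,x(Y)/2\}$. Every relevant value is within $K$ of a target. Precompute records for the prefixes of unused elements and, at each scale, for the prefixes of the sets $P^+$ and the suffixes of the sets $P^-$. Each target then needs only $O(\lambda)$ binary searches and disjoint unions. ∎

### A.3 Proof of Lemma 4

For each $K$ as above, we make two passes through a binary tree with $K$ leaves.

In the downward pass, start with $Y$ and split repeatedly using Lemma 7, computing $\mathcal F(X)$ at every node, including the leaves. Each level has at most $K$ families, all $1$-spaced.

In the upward pass, start with the families at the leaves. At a node with $L$ leaves below it, combine the children's families using Lemma 1 with $y=x/L$. Then keep one member for each value of $\lfloor x/L\rfloor$. The $K/L$ families on this level are $L$-spaced. The thinning retains at least half of the members, because a union realizing the integer $j$ in Lemma 1 has $\lfloor x/L\rfloor\in\{j,j+1\}$.

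In both passes, process the nodes of a level one at a time. If the total size of the families on the level reaches $\Theta$, stop and return the family from Lemma 8. Otherwise return the family at the root. Up to logarithmic factors, the cost of a node is linear in its input and output sizes. Each level therefore costs $\tilde O(N+\Theta+U)=\tilde O(N+W)$, and the returned family has size $\tilde O(W)$.

Suppose neither pass stops early, and let $Z$ be relevant. Apply the replacements of Lemma 7 down the tree. They preserve the total value. By induction, they leave at most $\max\{\beta,K(\frac12+\frac1\lambda)^i\}$ elements in each node at depth $i$. Since $\log_2K\le\lambda$, each leaf receives at most $\max\{\beta,e^2\}=\beta$ elements. Hence $x(Z)$ is a sum of values from the leaf families, one per leaf.

On the way up, a node with $L$ leaves adds error less than $3L$, so each level adds at most $3K$. Whether or not we stop early, the returned family thus has a member $Z'$ with
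$$|x(Z')-x(Z)|\le3\lambda K\le\frac{6\lambda}W\,x(Z).\tag{2}$$

Collect the families for all $O(\log(2N))$ values of $K$, add $\emptyset$, and then add all complements in $Y$. Every nonempty set of value at most $x(Y)/2$ is relevant for some $K$. A set of larger value is handled through its complement, whose value is smaller. So every $Z\subseteq Y$ has a representative with the relative error in (2).

Finally, choose $W=\tilde O(1/\eta)$ with $W\ge7\lambda/\eta$. Then $x(Z')\le2x(Z)$. For every set $P$, the initial rounding satisfies $0\le Wr(P)/\rho-x(P)\le|P|\le x(P)/W$. It follows that
$$|r(Z')-r(Z)|\le\frac{6\lambda+2}W\,r(Z)\le\eta\,r(Z).\qquad∎$$

## B Sumsets with witnesses

We prove Lemma 1. Its last assertion holds because each coordinate of $y(P_1\cup P_2)$ exceeds that of $\lfloor y(P_1)\rfloor+\lfloor y(P_2)\rfloor$ by an amount in $[0,2)$.

Encode the rounded vectors as integers in a base larger than $2V$, and remove duplicates. We obtain sets $S_1,S_2\subseteq\{0,\dots,V'\}$ with $\log V'=O(d\log(V+2))$. It remains to find $S=S_1+S_2$ and, for each $v\in S$, a *witness* $j\in S_1$ with $v-j\in S_2$.

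We use Theorem 1 of Bringmann, Fischer, and Nakos (2022). It states that the convolution of two nonnegative integer vectors can be computed deterministically in time proportional to its number of nonzero entries, times a polylogarithm of the vector length and the largest output entry. This gives $S$. For any $E\subseteq S_1$, two such convolutions also give, for all $v\in S$, the number $c_v(E)$ of witnesses in $E$ and their sum. They take time $\tilde O(|S|)$, and the sum is a witness whenever $c_v(E)=1$.

We isolate witnesses by derandomized sampling, following Alon and Naor (1996). Let $\ell=\lceil\log_2(V'+1)\rceil+3$. A random *filter* chooses one of the first $\ell^2$ primes $p$ and a uniform affine function over $\mathbb F_2$ of the binary digits of $j\bmod p$. It keeps the elements $j$ mapped to zero. There are $\ell^{O(1)}$ filters. Each element survives with probability $1/2$. Two distinct elements are congruent modulo at most $\ell$ of the primes, so both survive with probability at most $\omega=(1+1/\ell)/4$.

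Every $v\in S$ has $2^{-r}c_v(S_1)\in(\frac18,\frac14]$ for some integer $r\le\ell$. Fix $r$, let $Q$ be the set of such $v$ still lacking a witness, and define
$$\Psi_i(E)=\sum_{v\in Q}\Big(2^{-i}c_v(E)-\omega^i\,c_v(E)\big(c_v(E)-1\big)\Big).$$
Since $\omega^r\le e\,4^{-r}$, we have $\Psi_r(S_1)\ge\frac18(1-\frac e4)|Q|\ge|Q|/30$. If $E'$ is obtained from $E$ by a random filter, then $\mathbb E\,\Psi_{i-1}(E')\ge\Psi_i(E)$. Trying all filters and keeping the best, $r$ times in succession, therefore gives a set $E$ with $\Psi_0(E)\ge|Q|/30$.

The summand of $\Psi_0$ is $c_v(2-c_v)$, which equals $1$ when $c_v=1$ and is nonpositive otherwise. So at least $|Q|/30$ elements receive witnesses. Repeating $O(\ell)$ times for each $r$ finds all witnesses in time $\tilde O(|S|)$. ∎
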